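# THE EXACT COST OF NORMALIZING A DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonnegative estimator of a density $f$ on the line is judged by the loss $L_\alpha(g,f)=\int|g^{1/\alpha}-f^{1/\alpha}|^\alpha$. For every $\alpha>0$ we find the sharp bound for its risk after normalization in terms of its risk before. For $\alpha\ge1$ this replaces the factor $2^\alpha$ of Rubin and Chen by the best constant, which they left open. The constant equals 2 up to a threshold $\alpha_0\in[5/2,3)$, increases strictly afterwards, and is asymptotic to $2^{\alpha-2}$. In the worst case over classes of densities, no density-valued estimator does better. For $\alpha<1$, normalization can spoil the rate of convergence, but another correction preserves it. We also characterize the Csiszár losses for which normalization costs a bounded factor.

AMS 2020: 62G07, 62C20, 60E15.

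Keywords: density estimation, normalization, Hellinger distance, best constant, minimax risk.

## §1. Motivation

Let $f_n$ be a nonnegative estimator of a density $f$ on $\mathbb R$, computed from $n$ independent observations. Bias reduction often produces estimators whose mass $\gamma(f_n)=\int f_n$ is not 1. The usual repair is the normalization $\mu f_n=f_n/\gamma(f_n)$. (If the mass is $0$ or $\infty$, let $\mu f_n$ be some fixed density.) We ask how much risk this repair can add, and whether a different repair would add less.

Under integrated square error, suitable corrections cost nothing; see Gajek (1986) and Glad, Hjort and Ushakov (2003). Rubin and Chen (1986) considered the losses
$$L_\alpha(g,f)=\int|g^{1/\alpha}-f^{1/\alpha}|^\alpha,$$
which are invariant under changes of variable and are at most 2 between densities. For $\alpha\ge1$ they proved
$$L_\alpha(\mu g,f)\le2^\alpha L_\alpha(g,f),$$
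a form of the norm inequality of Massera and Schäffer (1958). They reduced the best constant, $1/c_\alpha$ in their notation, to a constrained problem for two-point distributions. They did not solve that problem, and computed a local constant $\tilde c_\alpha$ instead.

The local constant is now well understood. Its reciprocal is the best $C$ in $E|X-EX|^\alpha\le CE|X|^\alpha$; see Franchetti (1990), Móri (2009), Pinelis (2011), and Shargorodsky and Sharia (2020). It does not govern risks, however, since a small risk may come from a large loss on a rare event. For the global constant we know of two earlier values, both equal to 2. The case $\alpha=1$ is treated by Baraud, Halconruy and Maillard (2022, Lemma 3). The case $\alpha=2$ follows from Proposition 3 of Rubin and Chen.

For $\alpha>1$, put $\beta=\alpha-1$ and, for $0\le q\le1$,
$$B(q)=\big(q^{1/\beta}+(1-q)^{1/\beta}\big)^\beta,\qquad u(q)=\frac{1-q}{B(q)},\qquad h(q)=1-q+(1-q^{1/\alpha})^\alpha .$$
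The function $u$ decreases strictly from 1 to 0. Let $\Omega_\alpha$ be the least concave majorant of $h\circ u^{-1}$ on $[0,1]$, that is,
$$\Omega_\alpha(r)=\max\{\theta h(q_0)+(1-\theta)h(q_1):\ \theta u(q_0)+(1-\theta)u(q_1)=r\},\tag{1}$$
where $\theta,q_0,q_1\in[0,1]$. For $0<\alpha\le1$ put instead
$$\Omega_\alpha(r)=r+\big(1-(1-r)^{1/\alpha}\big)^\alpha,\qquad0\le r\le1.\tag{2}$$
In both cases set $\Omega_\alpha(r)=2$ for $r\ge1$. Then $\Omega_\alpha$ is continuous, concave and nondecreasing, and $\Omega_\alpha(0)=0$. Our main result is the following.

> **Theorem A.** For every $\alpha>0$, density $f$, sample size $n\ge1$ and $r\ge0$,
> $$\sup\{EL_\alpha(\mu f_n,f):\ EL_\alpha(f_n,f)\le r\}=\Omega_\alpha(r),\tag{3}$$
> the supremum being over nonnegative estimators. For $\alpha\ge1$, the best constant in $EL_\alpha(\mu f_n,f)\le K_\alpha EL_\alpha(f_n,f)$ is given by $K_1=2$ and
> $$K_\alpha=\max_{0\le q<1}\Big(1+\frac{(1-q^{1/\alpha})^\alpha}{1-q}\Big)\big(q^{1/\beta}+(1-q)^{1/\beta}\big)^\beta\qquad(\alpha>1).\tag{4}$$
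> Moreover $c_\alpha=1/K_\alpha$, and $\Omega_\alpha(r)=K_\alpha r$ for small $r$. There is $\alpha_0\in[5/2,3)$ such that $K_\alpha=2$ exactly when $1\le\alpha\le\alpha_0$. Beyond $\alpha_0$ the constant increases strictly, and $K_\alpha\sim2^{\alpha-2}$ as $\alpha\to\infty$.

This also corrects the informal assertion of Rubin and Chen that, for $\alpha>0$, the two risks have ratio near 1 when they are small. For $\alpha\ge1$ the ratio can tend to $K_\alpha\ge2$. For $\alpha<1$ it can tend to infinity, since $\Omega_\alpha(r)\sim(r/\alpha)^\alpha$ as $r\to0$.

One might hope for a better correction, perhaps one that uses the data again. For a class $\mathcal F$ of densities, let $R_n(\mathcal F)$ be the minimax risk over nonnegative estimators, and $R_n^*(\mathcal F)$ the minimax risk over density-valued estimators.

> **Theorem B.** Let the loss be $L_\alpha$, $\alpha>0$, and put $\bar\alpha=\max(\alpha,1)$. Then $R_n^*(\mathcal F)\le\Omega_{\bar\alpha}(R_n(\mathcal F))$ for all $n$ and $\mathcal F$, and for every $r>0$,
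> $$\lim_{n\to\infty}\ \sup\{R_n^*(\mathcal F):\ R_n(\mathcal F)\le r\}=\Omega_{\bar\alpha}(r).$$
> For every $\varepsilon>0$ there is a single class $\mathcal F$ such that $0<R_n(\mathcal F)\to0$ and $R_n^*(\mathcal F)\ge(K_{\bar\alpha}-\varepsilon)R_n(\mathcal F)$ for all $n$.

Finally, let $\phi:(0,\infty)\to[0,\infty)$ be convex and vanish exactly at 1. Put $\Phi(a,b)=b\phi(a/b)$, extended by limits when one of $a,b$ is zero, with $\Phi(0,0)=0$. We call $D(g,f)=\int\Phi(g,f)$ a *Csiszár loss*. For $\alpha\ge1$, $L_\alpha$ is one, because $|x^{1/\alpha}-1|^\alpha$ has the nondecreasing derivative $\operatorname{sgn}(x-1)|1-x^{-1/\alpha}|^{\alpha-1}$ for $x\ne1$.

> **Theorem C.** For a Csiszár loss the following are equivalent.
>
> (a) For some $C$, $D(\mu g,f)\le CD(g,f)$ for all densities $f$ and all $g\ge0$.
>
> (b) For some $C$ and some $n$, $R_n^*(\mathcal F)\le CR_n(\mathcal F)$ for all $\mathcal F$.
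>
> (c) The following three conditions hold:
> - (i) $\phi(x)=O(x)$ as $x\to\infty$;
> - (ii) $\phi(1-2t)=O(\phi(1+t))$ as $t\to0$ from either side;
> - (iii) for some $C$, $\phi(x)\le C(\phi(\lambda x)+\lambda)$ whenever $0<x\le1\le\lambda$.

Section 2 treats $\alpha\le1$ by the triangle inequality. Section 3 completes Theorem A. Its first step, the reduction to two points, is known: versions are used by Rubin and Chen, Móri, Pinelis, and Harremoës and Vajda (2011). The new step is Lemma 4, which solves the two-point problem. Section 4 proves Theorem B by the standard method of a prior on finely divided sets. Section 5 proves Theorem C, and also determines the bounded Csiszár losses for which normalization is asymptotically free when the loss itself is small.

## §2. An Elementary Inequality for $\alpha\le1$

When $0<\alpha\le1$, the map $t\mapsto t^\alpha$ is subadditive. Hence $L_\alpha$ obeys the triangle inequality, and for a density $f$ and $g\ge0$,
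$$L_\alpha(g,f)\ge L_1(g,f)\ge|\gamma(g)-1|.\tag{5}$$

**Proposition 1:** Equation (3) holds for $0<\alpha\le1$.

**Proof:** We first show that $L_\alpha(\mu g,f)\le\Omega_\alpha(r)$, where $r=L_\alpha(g,f)$. We may assume $r<1$. Write $\gamma=\gamma(g)$ and $v(t)=(1-t^{1/\alpha})^\alpha$, a decreasing function on $[0,1]$. If $\gamma\le1$, then by (5),
$$L_\alpha(\mu g,f)\le L_\alpha(g,f)+L_\alpha(\mu g,g)=r+v(\gamma)\le r+v(1-r).$$
If $\gamma>1$, then $1/\gamma\ge1/(1+r)\ge1-r$, so
$$L_\alpha(\mu g,f)\le L_\alpha(g/\gamma,f/\gamma)+L_\alpha(f/\gamma,f)=r/\gamma+v(1/\gamma)\le r+v(1-r).$$
Jensen's inequality now gives the upper bound in (3).

For $r<1$, equality is attained by $f_n=f1_S$, where $\int_Sf=1-r$. Letting $r\uparrow1$ settles the remaining values. q.e.d.

The loss of rate is avoided by changing $g$ only on part of the line.

**Proposition 2:** Let $0<\alpha\le1$ and $\varepsilon>0$. There is a map $T$ from nonnegative functions to densities such that $L_\alpha(Tg,f)\le(2+\varepsilon)L_\alpha(g,f)$ for every $g\ge0$ and every density $f$.

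**Proof:** If $\gamma=1$ or $\gamma=\infty$, take $Tg=\mu g$. If $1<\gamma<\infty$, take $Tg=g1_{(-\infty,\tau]}$, with the least $\tau$ that gives mass 1. Then $L_\alpha(Tg,g)=\gamma-1$.

If $\gamma<1$, let $I$ be the first of the intervals $[0,1/j]$, $j\ge1$, with $2\int_Ig\le\varepsilon(1-\gamma)$. Replace $g$ on $I$ by the constant that makes the total mass 1. Then
$$L_\alpha(Tg,g)\le\int_I(Tg+g)\le(1+\varepsilon)(1-\gamma).$$
The triangle inequality and (5) finish the proof. q.e.d.

## §3. The Sharp Inequality for $\alpha>1$

In this section $\alpha>1$ and $\Phi(a,b)=|a^{1/\alpha}-b^{1/\alpha}|^\alpha$. For $q<1$ write
$$\frac{h(q)}{u(q)}=A(q)B(q),\qquad A(q)=1+\frac{(1-s)^\alpha}{1-s^\alpha},\qquad s=q^{1/\alpha}.$$
We shall use the elementary bounds
$$A\le1+(1-s)^\beta\le2,\qquad B\le1\ \ (\alpha\le2),\qquad B\le B(1/2)=2^{\alpha-2}\ \ (\alpha\ge2).\tag{6}$$
The product $AB$ equals 2 at $q=0$ and tends to 1 as $q\to1$. So the maximum in (4) exists and is at least 2.

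We give the two-point reduction in a dual form, which allows the densities to have different supports.

**Lemma 3:** Let $\Theta:[0,\infty)^2\to\mathbb R$ be positively homogeneous of degree 1. Suppose $\Theta(a,b)+\Theta(1-a,1-b)\le0$ for all $a,b\in[0,1]$. Then there is a real $m$ with $\Theta(a,b)\le m(a-b)$ everywhere.

**Proof:** Taking $a=b=1$ shows that $\Theta\le0$ on the diagonal. If $a-b=b'-a'=1$, then $a+a'=b+b'$. Dividing by this common value, we obtain $\Theta(a,b)+\Theta(a',b')\le0$. Thus $m=\sup_{a-b=1}\Theta(a,b)$ is finite, and $\Theta(a',b')\le-m$ whenever $b'-a'=1$. Homogeneity gives the assertion. q.e.d.

Let $\Gamma=\{x\in[0,1]^2:x_1^\alpha+x_2^\alpha=1\}$, with endpoints $e_1=(1,0)$ and $e_2=(0,1)$. For $x,y\in\Gamma$ put
$$L(x,y)=\|x-y\|_\alpha^\alpha,\qquad U(x,y)=\min_{t\in\mathbb R}\|tx-y\|_\alpha^\alpha\le1 .$$
The line $\mathbb Rx$ is the kernel of the functional $(x_2,-x_1)$, whose dual norm is $B(q)^{1/\alpha}$ with $q=x_1^\alpha$. Therefore
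$$U(x,y)=\frac{|x_2y_1-x_1y_2|^\alpha}{B(q)},\qquad U(x,e_1)=u(q),\qquad L(x,e_1)=h(q).\tag{7}$$
In particular, for $q>0$,
$$u(q)=\min_{\lambda>0}\{\Phi(\lambda q,1)+\lambda(1-q)\}.\tag{8}$$
The minimizer is positive because the convex function $t\mapsto\|tx-e_1\|_\alpha^\alpha$ has negative derivative at 0. The value of the braces at $\lambda=1$ is $h(q)$.

**Lemma 4:** For all $x,y\in\Gamma$, $L(x,y)\le\Omega_\alpha(U(x,y))$.

**Proof:** By continuity we may assume that $x\ne y$ and that all coordinates are positive. Let $-\sigma$ be the slope of the chord from $x$ to $y$. The arc $\Gamma$ is the graph of a decreasing concave function. So $\sigma$ increases as $y$ runs from $e_2$ to $e_1$, with limiting value $(x_1/x_2)^\beta$ at $y=x$. By (7),
$$\frac{L(x,y)}{U(x,y)}=B(q)\,\frac{1+\sigma^\alpha}{(x_1\sigma+x_2)^\alpha}.\tag{9}$$
The derivative of the right side in $\sigma$ has the sign of $x_2\sigma^\beta-x_1$. Thus (9), as a function of $\sigma>0$, first decreases and then increases.

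Suppose $\alpha\le2$. The ratio is at most the larger of its values at $y=e_1$ and $y=e_2$. These are $A(q)B(q)$ and $A(1-q)B(1-q)$, and both are at most 2 by (6). Concavity gives $\Omega_\alpha(r)\ge2r$ on $[0,1]$, and this case is proved.

Suppose $\alpha>2$. Then $B$ is symmetric about $1/2$ and decreasing on $[1/2,1]$. Interchanging $x$ and $y$ changes neither $L$ nor the numerator of $U$. It suffices to treat the order that gives the smaller $U$, so we may assume $\max(y_1,y_2)\ge\max(x_1,x_2)$. After permuting the coordinates,
$$y_1\ge\max(x_1,x_2).$$

We claim that $x_2\sigma^\beta\ge x_1$. If $x_1\ge x_2$, then $\sigma\ge(x_1/x_2)^\beta$, and the claim follows from $\beta>1$. If $x_1<x_2$, then $y$ lies on the arc between $(x_2,x_1)$ and $e_1$. The chord from $x$ to $(x_2,x_1)$ has slope $-1$, so $\sigma\ge1$, and the claim follows again.

Consequently (9) increases when $y$ is moved on to $e_1$, and $L(x,y)/U(x,y)\le h(q)/u(q)$. Also $0\le x_2y_1-x_1y_2\le x_2$, so $U(x,y)=\theta u(q)$ for some $\theta\in[0,1]$. By concavity,
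$$L(x,y)\le\theta h(q)\le\theta\,\Omega_\alpha(u(q))\le\Omega_\alpha(U(x,y)).\qquad\text{q.e.d.}$$

**Proposition 5:** Equation (3) holds for $\alpha>1$.

**Proof:** We first show that
$$L_\alpha(\mu g,f)\le\Omega_\alpha(L_\alpha(g,f)).\tag{10}$$
If $\gamma=\gamma(g)$ is $0$ or $\infty$, the right side is 2. Otherwise, let $c+kr$ be an affine majorant of $\Omega_\alpha$ on $[0,\infty)$, so that $k\ge0$, and put
$$\Theta(a,b)=\Phi(a,b)-k\Phi(\gamma a,b)-cb .$$
For $a,b\in[0,1]$ choose $x,y\in\Gamma$ with $x_1^\alpha=a$ and $y_1^\alpha=b$. By Lemma 4,
$$\begin{aligned}\Theta(a,b)+\Theta(1-a,1-b)&=L(x,y)-k\|\gamma^{1/\alpha}x-y\|_\alpha^\alpha-c\\&\le L(x,y)-kU(x,y)-c\le0 .\end{aligned}$$
Lemma 3 gives $\int\Theta(\mu g,f)\le m\int(\mu g-f)=0$, that is, $L_\alpha(\mu g,f)\le c+kL_\alpha(g,f)$. The infimum over affine majorants yields (10). Jensen's inequality then yields the upper bound in (3).

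For the lower bound, let $g_{q,M}=qf+(1-q)1_{[M,M+1]}$. As $M\to\infty$ we have $\int_M^{M+1}f\to0$. Since $\Phi(a,b)\le a+b$, uniform integrability on that interval gives
$$L_\alpha(\lambda g_{q,M},f)\to\Phi(\lambda q,1)+\lambda(1-q).$$
Take $q_0,q_1\in(0,1]$, with minimizers $\lambda_0,\lambda_1$ in (8). The first observation has an atomless law, so it determines an event of any prescribed probability $\theta$. Let $f_n=\lambda_0g_{q_0,M}$ on that event and $f_n=\lambda_1g_{q_1,M}$ off it. As $M\to\infty$, the risks of $f_n$ and $\mu f_n$ tend to
$$\theta u(q_0)+(1-\theta)u(q_1)\qquad\text{and}\qquad\theta h(q_0)+(1-\theta)h(q_1).$$
By (1) and continuity, such pairs approximate $(r',\Omega_\alpha(r'))$ for every $r'\in[0,1]$. For $r>0$, let $r'\uparrow\min(r,1)$. For $r=0$, take $f_n=f$. q.e.d.

By (1), $\Omega_\alpha(r)\le K_\alpha r$, with equality at $r=u(q^*)>0$ for a maximizer $q^*$ in (4). Concavity extends the equality to $[0,u(q^*)]$. Thus $K_\alpha$ is the best constant for risks. By (10) it is also the best constant for losses, which means that $c_\alpha=1/K_\alpha$. The next proposition completes Theorem A.

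**Proposition 6:** The set $\{\alpha>1:K_\alpha>2\}$ is an interval $(\alpha_0,\infty)$ with $5/2\le\alpha_0<3$. On it $K_\alpha$ increases strictly, and $K_\alpha\sim2^{\alpha-2}$ as $\alpha\to\infty$.

**Proof:** We use a sign-change argument of Descartes–Laguerre type. Suppose $k=K_\alpha>2$, attained at $q=s^\alpha\in(0,1)$. Let $\lambda=t^\alpha$ be the minimizer in (8). Since
$$kt^\alpha(1-q)\le ku(q)=h(q)\le2(1-q),$$
we have $0<t<1$. With $s,t,k$ fixed, define
$$G(p)=1-s^p+(1-s)^p-k\big[t^p(1-s^p)+(1-ts)^p\big]=p\int_0^1z^{p-1}w(z)\,dz,$$
where
$$w=1_{(s,1)}+1_{(0,1-s)}-k1_{(ts,t)}-k1_{(0,1-ts)} .$$
Then $G(\alpha)=0$.

Put $z_0=\max(s,t,1-ts)<1$. On $(z_0,1)$ we have $w=1$. On $(0,z_0)$ we have $w\le0$ almost everywhere. Indeed, $w\le2-k$ below $1-ts$, while for almost every $z\in(1-ts,z_0)$ either $z<s$, so that both positive terms vanish, or $s<z<t$, so that $w(z)=1-k$.

It follows that $\int_0^1(z/z_0)^{p-1}w(z)\,dz$ increases strictly with $p$. Hence $G(p)>0$ for $p>\alpha$. By (8) with exponent $p$, this implies $K_p>k$. The set in question is therefore closed upwards, and $K_\alpha$ increases strictly on it. It is open because $AB$ is continuous in $\alpha$ for fixed $q$. It contains 3, because there $B(1/2)=2$ and $A(1/2)>1$.

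Now let $\alpha=5/2$. We have $A\le1+(1-s)^2/(1-s^2)=2/(1+s)$, so it suffices to prove $B\le1+s$. For $s\ge s_0=\sqrt2-1$ this follows from (6). For $s\le s_0$,
$$B^{2/3}\le1+s^{5/3}\le(1+s)^{2/3}.$$
The last inequality compares a convex function with a concave one. It holds at $0$, and it holds at $s_0$ because $s_0^{5/3}<1/4<2^{1/3}-1$. So $K_{5/2}=2$.

Finally, let $\alpha\ge2$. The choice $q=1/2$ gives $K_\alpha\ge2^{\alpha-2}$. If $s\ge1/2$, then (6) gives $AB\le2^{\alpha-2}+1/2$. If $s<1/2$, then $AB\le2(1+s)^\beta\le2(3/2)^\beta$. This proves the asymptotic formula. q.e.d.

## §4. The Sharp Inequality for Minimax Risks

For a Csiszár loss, $\Phi$ is jointly convex and positively homogeneous. Put $d(x,y)=\Phi(x,y)+\Phi(1-x,1-y)$ for $x,y\in[0,1]$.

**Lemma 7:** Let $g,f$ be random densities and $S$ a random set. If $E\int_Sg\le x$ and $E\int_Sf\ge y$, where $x,y\in[0,1]$, then $ED(g,f)\ge d(\min(x,y),y)$.

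**Proof:** Jensen's inequality on $S$ and its complement gives $D(g,f)\ge d(\int_Sg,\int_Sf)$. A second application gives $ED(g,f)\ge d(E\int_Sg,E\int_Sf)$. The function $d$ is convex, nonnegative and zero on the diagonal. So it does not decrease when either argument moves away from the other. q.e.d.

**Proof of Theorem B:** The upper bound follows from Theorem A when $\alpha\ge1$. When $\alpha<1$ it follows from Proposition 2, since $\Omega_1(r)=\min(2r,2)$.

For the lower bounds, first let $\alpha>1$. Fix rationals $0<q_0\le q_1\le1$ and $\delta\in(0,1)$. For each $N$ such that $k=q_0N$ and $k/q_1$ are integers, divide $[0,1]$ into $N$ equal cells. Consider all pairs $S\subset V$, where $S$ is a union of $k$ cells and $V$ is a union of $k/q_1$ cells. To the countably many pairs $(N,V)$ assign disjoint unit intervals $J_{N,V}$ outside $[0,1]$. Let $\mathcal F$ consist of all the densities
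$$f=(1-\delta)q_0^{-1}1_S+\delta1_{J_{N,V}} .$$
An observation outside $[0,1]$ reveals $(N,V)$. The probability of having no such observation is $\theta=(1-\delta)^n$.

If $(N,V)$ is revealed, estimate $f$ by $\delta1_{J_{N,V}}$ plus the best multiple of $1_V$. Otherwise use the best multiple of $1_{[0,1]}$. These multiples do not depend on $S$, and (8) gives
$$R_n(\mathcal F)\le\theta\,(u(q_0)+\delta)+(1-\theta)u(q_1).\tag{11}$$

Next fix $N$ with $k>n$, and give $(S,V)$ the uniform prior. The posterior is uniform on the pairs compatible with the sample. Let $j\le n$ be the number of occupied cells, and let $S'$ be the union of the unoccupied cells of $S$. Then $\int_{S'}f\ge(1-\delta)(1-n/k)$.

If $V$ is not revealed, an unoccupied cell belongs to $S'$ with posterior probability $(k-j)/(N-j)\le q_0$. If $V$ is revealed, that probability is at most $(k-j)/(k/q_1-j)\le q_1$. So for any density-valued estimator $g$, the posterior mean of $\int_{S'}g$ is at most $q_0$ in the first case and $q_1$ in the second.

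Apply Lemma 7 conditionally on the sample, average, and let $N\to\infty$. With $h_\delta(q)=d(\min(q,1-\delta),1-\delta)$, we obtain
$$R_n^*(\mathcal F)\ge\theta h_\delta(q_0)+(1-\theta)h_\delta(q_1).\tag{12}$$
As $\delta\to0$, $h_\delta(q)\to d(q,1)=h(q)$.

To prove the limit formula, fix $\theta\in(0,1)$ and take $\delta=1-\theta^{1/n}$, which tends to 0. By (1), the limits of the right sides of (11) and (12) approximate any point $(r',\Omega_\alpha(r'))$ with $r'\in[0,1]$. Let $r'\uparrow\min(r,1)$.

To obtain a single class, take $q_1=1$ and keep $\delta$ fixed. Then $R_n\le2(1-\delta)^n$ and, for all $n$,
$$R_n^*\ge\frac{h_\delta(q_0)}{u(q_0)+\delta}\,R_n .$$
The factor exceeds $K_\alpha-\varepsilon$ for suitable $q_0<1$ and small $\delta$. Also $R_n>0$, since $0<R_n^*\le K_\alpha R_n$.

For $\alpha\le1$, use the same class with $q_1=1$. Estimate by $f$ itself when it is revealed and by 0 otherwise. This gives $R_n\le\theta$. By (5) and the argument for (12) with the loss $L_1$, we have $R_n^*\ge2\theta(1-\delta-q_0)$. Both assertions follow as before, with $q_0$ small. q.e.d.

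## §5. Inequalities for Other Invariant Losses

Write $\psi(t)=\phi(1+t)$. The letter $C$ denotes constants that may change from line to line. By Jensen's inequality,
$$D(g,f)\ge\phi(\gamma(g)),\tag{13}$$
with the limiting values of $\phi$ when $\gamma(g)$ is $0$ or $\infty$.

**Proof of Theorem C:** Clearly (a) implies (b).

*(b) implies (c).* Fix $0<q<a<1$ with $q$ rational. Let $\mathcal F$ consist of the densities equal to $a/q$ on $S$ and to $(1-a)/(1-q)$ on $[0,1]\setminus S$. Here $S$ is a union of $k=qN$ out of $N$ equal cells, and $N$ varies. Let $Z$ equal $q/a$ with probability $a$ and $(1-q)/(1-a)$ otherwise. The estimator $\lambda1_{[0,1]}$ shows that $R_n\le E\phi(\lambda Z)$ for every $\lambda>0$.

For large fixed $N$, give $S$ the uniform prior. Condition on the sample and on which occupied cells lie in $S$. Each unoccupied cell then lies in $S$ with probability at most $k/(N-n)$. The unoccupied part of $S$ has $f$-mass at least $a(1-n/k)$. Lemma 7, with $N\to\infty$, gives $R_n^*\ge d(q,a)=E\phi(Z)$. By continuity in $q$, (b) therefore implies
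$$E\phi(W/EW)\le C_0E\phi(W)\quad\text{for every positive two-valued }W,\tag{14}$$
where we may take $C_0\ge1$.

For (i), let $\lambda=1/(2C_0)$ and $z\ge1/\lambda$. Let $Z=z$ with probability $\pi=1/(2z-1)$ and $Z=1/2$ otherwise, so that $EZ=1$. Convexity gives $\phi(\lambda z)\le\lambda\phi(z)$. Hence (14), with $W=\lambda Z$, yields
$$\pi\phi(z)\le\tfrac12\pi\phi(z)+C_0\phi(\lambda/2),$$
which proves (i).

For (iii), let $W$ take the values $\lambda x$ and $\lambda(2-x)$ with equal probabilities. Then $\phi(x)\le C_0[\phi(\lambda x)+\phi(\lambda(2-x))]$, and the last term is $O(\lambda)$ by (i).

For (ii), let $|t|$ be small and put $\bar\psi(t)=\max(\psi(t),\psi(-t))$. If $W$ takes the values $1$ and $1+t$ with equal probabilities, (14) gives
$$\psi(-t/3)\le\psi\big(-t/(2+t)\big)\le C_0\psi(t).$$
So $\bar\psi(t/3)\le C_0\psi(t)$. If $W=1+t$ with probability $1/8$ and $W=1-t$ otherwise, (14) gives
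$$\psi(3t/2)\le\psi\big(7t/(4-3t)\big)\le8C_0\bar\psi(t).$$
So $\bar\psi(3t/2)\le8C_0\bar\psi(t)$. Five iterations give $\bar\psi(2t)\le(8C_0)^5\bar\psi(t/3)\le C\psi(t)$, which proves (ii).

*(c) implies (a).* First suppose $\phi(0+)<\infty$. By (ii), $\psi(-t)\le C\psi(t)$ and $\psi(4t)\le C\psi(t)$ for small $|t|$. By compactness, the second bound also holds for $0\le t\le1$. Outside any neighborhood of 1, $\phi(x)$ lies between positive multiples of $1+x$. Hence, with $\rho(a,b)=|a-b|/(a+b)$,
$$C^{-1}\Phi(a,b)\le(a+b)\,\psi(\rho(a,b))\le C\,\Phi(a,b).\tag{15}$$
In particular, $D$ is bounded on pairs of densities. So (13) gives (a) when $\gamma=\gamma(g)\notin[1/2,2]$.

For $\gamma\in[1/2,2]$ we have $\rho(a/\gamma,b)\le2\rho(a,b)+2|\gamma-1|$ and $\psi(|\gamma-1|)\le C\phi(\gamma)$. Together with (15) and the bound on $\psi(4t)$, these give
$$\Phi(a/\gamma,b)\le C\big[\Phi(a,b)+(a+b)\phi(\gamma)\big].$$
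Integrating and using (13), we obtain (a).

Now suppose $\phi(0+)=\infty$. We may assume $D(g,f)<\infty$. Then $0<\gamma<\infty$, and $g>0$ almost everywhere on $\{f>0\}$. Replace $\phi$ on $(0,1/2)$ by a supporting line at $1/2$. The resulting function is at most $\phi$ and falls under the previous case. With $Q=\{g<\gamma f/2\}$, it follows that
$$D(\mu g,f)\le CD(g,f)+\int_Qf\,\phi\big(g/(\gamma f)\big).$$
If $\gamma\le1$, the integral is at most $D(g,f)$, because $\phi$ decreases on $(0,1]$. If $\gamma>1$, (iii) bounds it by $C[D(g,f)+\gamma\int_Qf]$. For $1<\gamma\le3/2$ we have $\phi(3/4)\int_Qf\le D(g,f)$. For $\gamma>3/2$ we have $\gamma\le C\phi(\gamma)\le CD(g,f)$. In every case (a) follows. q.e.d.

**Remark:** The conditions hold for the Jensen–Shannon loss and for the Kullback–Leibler loss $\phi(x)=x-1-\log x$. They fail for $x\log x-x+1$ and for both chi-square losses, $(x-1)^2$ and $(x-1)^2/x$.

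There remains the question of when the factor tends to 1, if the loss, rather than its expectation, is small.

**Proposition 8:** Let $D$ be a Csiszár loss satisfying (i) and $\phi(0+)<\infty$. Then
$$D(\mu g,f)\le(1+o(1))D(g,f)\quad\text{as }D(g,f)\to0,\tag{16}$$
uniformly over densities $f$ and $g\ge0$, if and only if $\psi(xt)/\psi(t)\to x^2$ as $t\to0$ for every real $x$.

**Proof:** Assume (16). Then (14) holds with $C_0\to1$ as the values of $W$ tend to 1. The proof of (ii) used only such $W$, so (ii) holds. The convex functions $x\mapsto\psi(xt)/\psi(t)$ are therefore locally uniformly bounded as $t\to0$. Every sequence $t\to0$ thus has a subsequence along which they converge locally uniformly to a convex $\Psi$, with $\Psi(0)=0$ and $\Psi(1)=1$.

Let $X$ have mean zero and take the values $x>0$ and $-y<0$. Taking $W=1+t(X+m)$ gives $E\Psi(X)\le E\Psi(X+m)$ for every $m$. At points of differentiability, this forces $y\Psi'(x)+x\Psi'(-y)=0$. So $\Psi'(x)/x$ is almost everywhere constant on $\mathbb R$, and $\Psi(x)=x^2$.

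Conversely, assume the limit. It implies (ii), and it is locally uniform by convexity. For almost every $y>0$,
$$y|\phi'(y)|\le C\phi(y)\big(1+1/|\log y|\big).\tag{17}$$
Near 1 this follows from $|t\psi'(t)|\le\psi(2t)\le C\psi(t)$. Away from 1 it follows from $y|\phi'(y)|\le C(1+y)$, a consequence of convexity, (i) and $\phi(0+)<\infty$.

Fix $\varepsilon>0$ and write $\gamma=1+m$. We claim that, for small $m\ne0$ and all $z>0$,
$$\phi(z/\gamma)\le(1+\varepsilon)\phi(z)+2\psi(m)(\gamma-z)/m.\tag{18}$$
Put $z=1+mx$, so that the last term is $2\psi(m)(1-x)$. Fix $M\ge8$, and take $|m|$ small depending on $M$.

Suppose $|x|>M$. By convexity, $\phi(z)\ge(|x|/M)\psi(\pm Mm)\ge M|x|\psi(m)/2$, with the sign of $x$. So the last term of (18) has absolute value at most $8\phi(z)/M$. Also $|\log\gamma|\le2|m|$ and $|\log z|\ge M|m|/2$, whence $|\log y|\ge M|m|/4$ for $y$ between $z$ and $z/\gamma$. Integrating (17) gives
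$$\phi(z/\gamma)\le\exp(2C|m|+8C/M)\,\phi(z).$$
Thus (18) holds in this range if $M$ is large and $|m|$ is small.

Suppose $|x|\le M$. After division by $\psi(m)$, the two sides of (18) converge uniformly to $(x-1)^2$ and $(x-1)^2+1+\varepsilon x^2$. This proves the claim.

By (13), $\gamma(g)\to1$ as $D(g,f)\to0$, and the case $\gamma(g)=1$ is trivial. Otherwise put $\gamma=\gamma(g)$ and $z=g/f$ in (18), multiply by $f$, and extend by continuity to the points where $fg=0$. Since $\int(\gamma f-g)=0$, integration gives (16). q.e.d.

**Conclusion:** Under $L_\alpha$, requiring an estimator to be a density multiplies the minimax risk by at most 2 when $0<\alpha\le\alpha_0$, and by at most $K_\alpha$ when $\alpha>\alpha_0$. Neither factor can be lowered. Normalization guarantees the optimal factor exactly when $\alpha\ge1$.

Numerical evaluation of (4), which is not used in the proofs, gives $\alpha_0\approx2.967$ and the following values. The last column is taken from Rubin and Chen.

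| $\alpha$ | earlier bound $2^{-\alpha}$ | best constant $c_\alpha=1/K_\alpha$ | local constant $\tilde c_\alpha$ |
|---|---|---|---|
| 1 | 0.5 | 0.5 | 0.5 |
| 1.5 | 0.3536 | 0.5 | 0.8718 |
| 2 | 0.25 | 0.5 | 1 |
| 3 | 0.125 | 0.4898 | 0.7602 |
| 4 | 0.0625 | 0.2497 | 0.4641 |
| 5 | 0.03125 | 0.12499 | 0.2666 |
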